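# The Optimal Order of Low-Temperature Well Weights for Linear Langevin Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin integrators with one gradient per step are often compared through their stationary variances under Gaussian targets. Song and Tan related many of them to the proposals of Hamiltonian assisted Metropolis sampling (HAMS). We study such schemes, without acceptance-rejection, on targets with several wells. The potential is smooth, has nondegenerate critical points, and has a linear gradient up to a bounded term. We let the temperature tend to 0 at a fixed step size and measure the error in the exponential rates of the well probabilities. Among consistent, strongly stable, linear $(q+1)$-step schemes with Gaussian moving-average noise and positive friction, the optimal order of this error in the step size is exactly $4q+2$. The lower bound allows all coefficients to depend on the step size. The upper bound holds in every dimension, for explicit schemes built from Gauss–Lobatto quadrature. In particular, the optimal order with one position and one momentum is six, whereas the HAMS-A and HAMS-$k$ proposals, BAOAB and the Bussi–Parrinello scheme have order two. A fixed output filter makes the optimal schemes exact for all Gaussian targets on which they are stable.

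**Key words and phrases.** Gauss–Lobatto quadrature; Langevin dynamics; Large deviations; Linear multistep methods; Metastability; Order barrier.

## 1 Introduction

Molecular simulation and Bayesian computation both require samples from densities $\pi_T(x)\propto\exp\{-U(x)/T\}$, where $U$ is a potential on $\mathbb R^d$ and $T$ is a temperature. A common approach is to discretize the underdamped Langevin dynamics
$$
\mathrm dx_t=u_t\,\mathrm dt,\qquad \mathrm du_t=-\eta_0u_t\,\mathrm dt-\nabla U(x_t)\,\mathrm dt+\sqrt{2\eta_0T}\,\mathrm dB_t, \tag{1}
$$
where $\eta_0>0$ is the friction and $B_t$ is Brownian motion. Popular schemes with one gradient per step include BP (Bussi and Parrinello, 2007), BAOAB (Leimkuhler and Matthews, 2013) and GJF (Grønbech-Jensen and Farago, 2013). At fixed temperature and friction, the usual symmetric splittings have stationary bias of order two in the step size $\epsilon$ (Leimkuhler et al., 2016). Higher orders can be obtained from more accurate Hamiltonian integrators, which typically use more gradients (Bou-Rabee and Owhadi, 2010; Abdulle et al., 2015).

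Song and Tan (2021) showed that these one-gradient schemes, and several others, agree with HAMS proposals (Song and Tan, 2020) up to small modifications. They tuned the class using Gaussian targets, for which the stationary variance of the proposal has error $O(\epsilon^2)$. Grønbech-Jensen (2025) analyzed the general two-step scheme under linear forces. His criteria single out the family containing GJF, which has exact Gaussian variances.

Gaussian criteria do not measure how a scheme divides its mass among several wells. The target probability of a well with minimum $c$ has exponential rate $U(c)-\min U$ as $T\to0$. An error of size $\epsilon^2$ in this rate changes the probability by a factor $\exp(\pm\epsilon^2/T)$. Such rates are described by the theory of Freidlin and Wentzell (2012) and its discrete-time version (Kifer, 1990). Keller (2026) examines splitting schemes on double wells numerically. Jin (2026) proves first-order convergence of finite-difference minimum actions for diffusions with multiplicative noise. We know of no earlier determination of the best order for these rates within a class of integrators.

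This article determines that order for linear schemes with a given memory, run without acceptance-rejection. The assumptions are stated in Section 2. There are four findings.

First, the error in the rates is at most a constant times an explicit function $\delta_\epsilon$ of the coefficients, in any dimension and for any number of wells (Section 3).

Second, finitely many one-dimensional double wells force an error of the same size. Moreover, $\delta_\epsilon$ is at least of order $\epsilon^{4q+2}$ for every admissible $(q+1)$-step scheme (Section 4).

Third, explicit schemes attain order $4q+2$ (Section 5). They differ from damped leapfrog only in the correlation of the noise and in a small term that reuses stored gradients. Filtering their output gives exact Gaussian variances without changing the rates (Section 6).

Finally, HAMS-A and HAMS-$k$ are two-step schemes of order two, and no choice of their gradient correction $\phi=O(\epsilon)$ improves this (Section 7). With the same storage and number of gradients, order six is possible and cannot be exceeded.

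Several tools are borrowed. Comparing a discrete path with its time reversal is standard in work on fluctuation theorems (Sivak et al., 2013). We pass from path costs to stationary probabilities by the flux balance argument of Puhalskii (2020). Regularity of discrete minimizers is obtained from their Euler–Lagrange equation, as in Jin (2026). The rational functions in Section 5 are symbols of compact finite differences (Lele, 1992). Nonlocal derivatives are likewise used to reduce the failure of the chain rule in lattice supersymmetry (Bergner et al., 2008).

**Notation.** The backward shift is $S$, so that $(Sx)_n=x_{n-1}$. For a frequency $\omega$, write $z=\mathrm e^{-i\omega}$ and $s=\sin^2(\omega/2)$. Constants $C$ may depend on the potential and the family of schemes, but not on $\epsilon$. A quantity is $O(\epsilon^\infty)$ if it is $O(\epsilon^j)$ for every $j$.

## 2 HAMS as a linear multistep scheme

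Let $A=\begin{pmatrix}a_1&a_2\\a_2&a_3\end{pmatrix}$ satisfy $0\le A\le2I$. After rescaling to temperature $T$, the HAMS proposal is
$$
\begin{aligned}
x^*&=x-a_1\nabla U(x)+a_2u+\sqrt T\,\xi^{(1)},\\
u^*&=(a_3-1)u-a_2\nabla U(x)+\sqrt T\,\xi^{(2)}+\phi\{x^*-x+\nabla U(x)-\nabla U(x^*)\}.
\end{aligned}\tag{2}
$$
In each coordinate, $(\xi^{(1)},\xi^{(2)})$ is an independent $\mathcal N(0,2A-A^2)$ pair. For a step size $h$ and a constant $k\ge0$, HAMS-$k$ uses
$$
a_1=2-\mathrm e^{-kh^2/2}\big(1+\sqrt{1-h^2}\big),\quad a_3=\mathrm e^{-\eta_0h/2}\big(1+\sqrt{1-h^2}\big),\quad a_2=h\,\mathrm e^{-kh^2/4-\eta_0h/4}.
$$
The case $k=0$ is HAMS-A. The default correction is $\phi=a_2/(2-a_1)$.

Iterating (2) and eliminating the momentum gives
$$
x_{n+1}-x_n=b(x_n-x_{n-1})-\alpha\nabla U(x_n)-\beta\nabla U(x_{n-1})+\sqrt T\big\{\xi^{(1)}_n+(1-a_3)\xi^{(1)}_{n-1}+a_2\xi^{(2)}_{n-1}\big\}, \tag{3}
$$
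where $b=a_3+a_2\phi-1$, $\alpha=a_1+a_2\phi$ and $\beta=a_2^2-a_2\phi+a_1(1-a_3)$. Similar eliminations appear in Grønbech-Jensen (2025) and Bou-Rabee (2026).

We now free the coefficients and allow more steps. For $q\ge1$, a *scheme with memory $q$* is a $(q+1)$-step recursion
$$
R(S)(1-bS)(x_{n+1}-x_n)=-\epsilon^2Q(S)\nabla U(x_n)+\sqrt{2\eta\epsilon^3T}\,\theta(S)Z_n,\qquad b=1-\eta\epsilon. \tag{4}
$$
Here $R$ and $Q$ are real polynomials of degrees at most $q-1$ and $q$, with $R(1)=Q(1)=1$. The noise $Z_n$ consists of a fixed number of $\mathcal N(0,I)$ vectors, all independent, and $\theta$ is a row of real polynomials of degree at most $q$.

All of $\eta,R,Q,\theta$ may depend on $\epsilon$, but not on $U$ or $T$. We call the family *admissible* if the following conditions hold as $\epsilon\to0$.

- *Consistency with (1).* We have $\eta\to\eta_0\in(0,\infty)$ and $|\theta(1)|\to1$, and the coefficients of $Q$ and $\sqrt\epsilon\,\theta$ are bounded. The bound on $\theta$ says that the noise in one step is $O(\epsilon)$.
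- *Strong stability.* The zeros of $R$ lie outside a fixed disc centered at 0 with radius greater than 1.

**Assumption on the potential.** Throughout, $U(x)=x^{\mathsf T}\Gamma x/2+U_0(x)$, where $\Gamma$ is positive definite and $U_0$ is smooth with bounded derivatives of every positive order. All critical points of $U$ are nondegenerate. They therefore form a finite set $\mathcal C$.

A *stationary solution* of (4) is a stationary sequence $(x_n,Z_n)$ satisfying (4), in which $(Z_j)_{j\ge n}$ is independent of $(x_j,Z_{j-1})_{j\le n}$. Such solutions exist for small $\epsilon$ (Lemma S5). Our results hold for any choice of one at each temperature.

Fix $r_0>0$ so that, within distance $4r_0$ of each local minimum $c$, there is no other critical point and $U>U(c)$ except at $c$. Let $B_c$ be the open ball of radius $r_0$ about $c$. The error studied here is
$$
\operatorname{Err}_\epsilon(U)=\max_{c\ \text{local minimum}}\ \limsup_{T\to0}\left|T\log\frac{\mathrm P(x_0\in B_c)}{\pi_T(B_c)}\right|. \tag{5}
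$$

## 3 Error in the well weights

Define polynomials $\sigma$ and $K$, of degree at most $q$, by
$$
\sigma(s)=|\theta(z)|^2,\qquad \eta\epsilon\,K(s)\sin\omega=\operatorname{Im}\big\{z^{-1}(1-z)(1-bz)R(z)Q(\bar z)\big\}. \tag{6}
$$
They describe the noise and the dissipation at frequency $\omega$, and $K(0)=1$. Also,
$$
\frac{\omega}{\sin\omega}=\int_0^1\frac{\mathrm dy}{1-(1-y^2)s}=\sum_{j\ge0}m_js^j,\qquad m_j=\int_0^1(1-y^2)^j\,\mathrm dy. \tag{7}
$$
The coefficients $e_j$ and the *defect* $\delta_\epsilon$ of the scheme are defined by
$$
K(s)-\sigma(s)\frac{\omega}{\sin\omega}=\sum_{j\ge0}e_js^j,\qquad \delta_\epsilon=\sum_{j=0}^{2q+1}|e_j|\,\epsilon^{2j}. \tag{8}
$$

**Proposition 1.** *For every admissible family and every potential as in Section 2, $\operatorname{Err}_\epsilon(U)\le C\delta_\epsilon$ for all sufficiently small $\epsilon$.*

All proofs are in the Supplement, and we only indicate the mechanism here. The cost of a path minus the cost of its reversal is formally
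$$
\epsilon\sum_n\nabla U(x_n)\cdot(\mathcal Dx)_n,
$$
where $\mathcal D$ has symbol $iK(s)\sin\omega/\{\epsilon\sigma(s)\}$. If $\mathcal D$ were exact differentiation, this would be a Riemann sum for the change in $U$. Nearly optimal paths between critical points can be chosen smooth, and the Riemann sum then has error $O(\epsilon^\infty)$. Hence only the accuracy of $\mathcal D$ matters. The scheme need not follow the trajectories of (1) to high order.

## 4 Lower bound under double wells

A *double well* is a potential as in Section 2, with $d=1$ and exactly three critical points $c_-<c_0<c_+$. Let $X_\pm$ be the solutions of
$$
\ddot X+\eta_0\dot X+U'(X)=0
$$
that descend from $c_0$ to $c_\pm$. They are unique up to time shifts. Set
$$
M_j(U)=\eta_0\int_{\mathbb R}\big\{|X_-^{(j+1)}|^2-|X_+^{(j+1)}|^2\big\}\,\mathrm dt .
$$
In particular, $M_0(U)=U(c_+)-U(c_-)$.

**Proposition 2.** *For an admissible family and a double well, the following limit exists for small $\epsilon$ and satisfies, as $\epsilon\to0$,*
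$$
\lim_{T\to0}T\log\frac{\mathrm P(x_0\in B_{c_-})}{\mathrm P(x_0\in B_{c_+})}=U(c_+)-U(c_-)+\sum_{j=0}^{2q+1}e_j\Big(\frac\epsilon2\Big)^{2j}M_j(U)+o(\delta_\epsilon). \tag{9}
$$

The coefficients $e_j$ cannot all be small, because the $m_j$ in (7) are moments of a positive measure.

**Lemma 1.** *For an admissible family with memory $q$, $\delta_\epsilon\to0$. There is $\kappa_q>0$, depending only on $q$, such that for small $\epsilon$,*
$$
\delta_\epsilon\ge\kappa_q\,\epsilon^{4q+2}\max\Big\{1,\ \sup_{j>q}|e_j|\Big\}.
$$

**Proposition 3.** *Given $q$ and $\eta_0$, there are double wells $U_1,\dots,U_{2q+2}$ and $\kappa>0$ with the following property. For every admissible family with memory $q$ and limiting friction $\eta_0$, and all sufficiently small $\epsilon$,*
$$
\max_i\operatorname{Err}_\epsilon(U_i)\ \ge\ \kappa\,\delta_\epsilon\ \ge\ \kappa\kappa_q\,\epsilon^{4q+2}.
$$

Propositions 1 and 3 identify the order of every admissible family as that of $\delta_\epsilon$. The test potentials depend on neither the scheme nor the step size.

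## 5 Optimal choice of coefficients

Let $y_1,\dots,y_q$ be the positive zeros of the derivative of the Legendre polynomial of degree $2q+1$, and let $y_0=1$. The Gauss–Lobatto rule with $2q+2$ nodes provides weights $\lambda_i>0$ such that
$$
\int_0^1f(y)\,\mathrm dy=\sum_{i=0}^q\lambda_if(y_i)
$$
for all even polynomials $f$ of degree at most $4q$. Take $R=1$, $\eta=\eta_0$, one noise vector per step, and
$$
\theta(z)=\prod_{i=1}^q\frac{(1+y_i)+(1-y_i)z}{2},\qquad K(s)=\sigma(s)\sum_{i=0}^q\frac{\lambda_i}{1-(1-y_i^2)s}. \tag{10}
$$
To obtain this $K$ in (6), expand $\{K(s)-1\}\sin\omega/(4s)=\sum_{j=1}^q\nu_j\sin j\omega$ and put
$$
Q(z)=1+\eta\epsilon(1-z)\sum_{j=0}^{q-1}\mu_jz^j,\qquad \mu_{j-1}=\nu_j+b\mu_j,\quad\mu_q=0. \tag{11}
$$

**Proposition 4.** *The family (10)–(11) is admissible with memory $q$, and $\operatorname{Err}_\epsilon(U)=O(\epsilon^{4q+2})$ for every potential as in Section 2.*

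For $q=1$, we have $y_1=1/\sqrt5$, $\lambda_0=1/6$ and $\lambda_1=5/6$. Thus $\sigma=1-4s/5$, $K=1-2s/15$ and $Q=1-\eta\epsilon(1-z)/30$. In terms of a position and a momentum, the scheme is
$$
\begin{aligned}
x^*&=x+\epsilon u-\epsilon^2\Big(1-\frac{\eta\epsilon}{30}\Big)\nabla U(x)+\epsilon\sqrt{2\eta\epsilon T}\;\frac{1+5^{-1/2}}2\,Z,\\
u^*&=(1-\eta\epsilon)\frac{x^*-x}\epsilon-\frac{\eta\epsilon^2}{30}\nabla U(x)+\sqrt{2\eta\epsilon T}\;\frac{1-5^{-1/2}}2\,Z,
\end{aligned}\tag{12}
$$
with the same $Z\sim\mathcal N(0,I)$ in both lines.

## 6 Stationary variance under Gaussian targets

The preceding schemes can also match the Gaussian exactness of BAOAB and GJF. We use postprocessing, in the spirit of Vilmart (2015).

The polynomial $K$ in (10) is positive on $[0,1]$. By Fejér–Riesz factorization, $K(s)=|\theta_K(z)|^2$ for a real polynomial $\theta_K$ with $\theta_K(1)=1$. Define the output
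$$
\bar x_n=H(S)x_n,\qquad H(z)=\frac{1+z}{2}\,\frac{\theta_K(z)}{\theta(z)}. \tag{13}
$$
This filter is stable and does not depend on $\epsilon$, $T$ or $U$.

**Proposition 5.** *Consider a stationary solution of the scheme (10)–(11).*

*(i) If $U(x)=x^{\mathsf T}\Gamma x/2$ and the noiseless recursion is asymptotically stable, then $\bar x_n\sim\mathcal N(0,T\Gamma^{-1})$.*

*(ii) For every potential as in Section 2 and small $\epsilon$, the error (5) is unchanged when $x_0$ is replaced by $\bar x_0$.*

For (12) with $0<\eta\epsilon\le1$, stability holds whenever the eigenvalues $\gamma$ of $\Gamma$ satisfy $\gamma\epsilon^2<2(1+b)$. This is the full stability range of BAOAB and BP when they are written in the form (4).

## 7 Comparison with existing algorithms

For the algorithms below, $\epsilon$ in (4) is asymptotically equivalent to the usual step size $h$.

**Proposition 6.** *BP, BAOAB, GJF, and HAMS-$k$ with fixed $k\ge0$ and any $\phi=O(h)$ are admissible with memory 1. For these HAMS proposals,*
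$$
4e_0/\epsilon^2+e_1\to\tfrac13+2k,
$$
*so their order is at most two for every such $\phi$. The error in (9) has the following leading terms.*

| Scheme | Leading error in (9) |
|---|---|
| HAMS-$k$ with default $\phi$ | $\epsilon^2\{(1+2k)M_0/4-M_1/6\}$ |
| BP | $-\epsilon^2M_1/6$ |
| BAOAB and GJF | $\epsilon^2M_1/12$ |
| Scheme (12) | $-\epsilon^6M_3/2100$ |

Suppose, for example, that two wells have equal depth and $M_1>0$. The target then has a finite positive limit for the odds of the left well as $T\to0$. At any small fixed step size, these odds tend to infinity under BAOAB and GJF. They tend to zero under BP and the default HAMS proposals.

## 8 Conclusion

For admissible linear schemes with memory $q$, the optimal order of the low-temperature rates of the well weights is $4q+2$. In the two-step class containing the HAMS-$k$ proposals, the order can be raised from two to six and no further.

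These results concern exponential rates, with $T\to0$ taken before $\epsilon\to0$. They do not assert higher order for prefactors or for expectations at a fixed temperature. They also do not cover HAMS-B, whose limiting equation differs from (1). With acceptance-rejection, the stationary distribution is exact and the question does not arise.

---

# Supplementary Material

## I Path costs and stationary probabilities

Normalize $\min U=0$, and take $\epsilon$ sufficiently small throughout. For sequences indexed by $\mathbb Z$, let $\|f\|^2=\epsilon\sum_n|f_n|^2$ and $\partial=(1-S)/\epsilon$. Given $x$, write $v=\partial x$ and $g_n=\nabla U(x_n)$.

Put $\tilde Q=Q/R$ and $\tilde\theta=\theta/R$, and use the same letters for the operators $\tilde Q(S)$ and $\tilde\theta(S)$. With $\zeta_n=\sqrt{2\eta T/\epsilon}\,Z_n$, equation (4) becomes
$$
F(x)=\tilde\theta\zeta,\qquad F(x)=S^{-1}\partial v+\eta v+\tilde Qg. \tag{S1}
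$$
By admissibility, $1/R$ is uniformly bounded on a fixed disc of radius greater than 1. Hence
$$
\tilde Q=1+\epsilon\,\partial L_1,\qquad\tilde\theta=\theta(1)+\sqrt\epsilon\,\partial L_2, \tag{S2}
$$
where $L_1,L_2$ are causal convolutions with operator norms at most $C$.

For $c,c'\in\mathcal C$, a *path* from $c$ to $c'$ is a sequence $x$ with $x-c\in\ell^2(\mathbb Z_-)$ and $x-c'\in\ell^2(\mathbb Z_+)$. A *controlled path* is a path together with $\zeta\in\ell^2$ satisfying (S1). Its *cost* is $\|\zeta\|^2/(4\eta)$. Let $V(c,c')$ be the infimum of these costs.

### I.1 Correction of approximate paths

**Lemma S1.** *Let $x$ be a path, $\zeta\in\ell^2$, and $f=F(x)-\tilde\theta\zeta$. There is a controlled path $(x',\zeta')$ with the same ends and*
$$
\|x'-x\|+\|\zeta'-\zeta\|\le C\|f\|.
$$
*If $f_n=0$ for $n<n_0$, we may keep $x'_n=x_n$ for $n\le n_0$ and $\zeta_n'=\zeta_n$ for $n<n_0$. Moreover, for every $p\in\ell^2$,*
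$$
\|p\|+\|\partial p\|+\|\partial^2p\|\le C\big(\|F'(x)^*p\|+\|\tilde\theta^*p\|\big). \tag{S3}
$$

*Proof.* Work in the space of square-summable sequences supported on $n\ge n_0$, allowing $n_0=-\infty$, and take adjoints in that space. By causality,
$$
G(h_1,h_2)=F(x+Sh_1)-\tilde\theta(\zeta+h_2)
$$
takes values in the same space. At any point, the adjoint of its derivative sends $p$ to a pair $(r,-\tilde\theta^*p)$. Since the Hessian of $U$ is bounded,
$$
\|r-\partial^{*2}p-\eta S^*\partial^*p\|\le C\|p\|.
$$

The generator $\mathcal G$ of a contraction semigroup satisfies $\|\mathcal Gp\|^2\le4\|p\|\|\mathcal G^2p\|$ (Kallman and Rota, 1970). Applying this to $\mathcal G=-\partial^*$ gives
$$
\|\partial^*p\|+\|\partial^{*2}p\|\le C(\|p\|+\|r\|).
$$
By (S2), $\|\tilde\theta^*p\|\ge|\theta(1)|\|p\|-C\sqrt\epsilon\|\partial^*p\|$. These two bounds give $\|p\|\le C\|G'^*p\|$, and also (S3) when $n_0=-\infty$.

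For fixed $\epsilon$, $G'$ is bounded and Lipschitz. Consider the flow $\dot h=-G'(h)^*G(h)$ from $h=0$. While $G\ne0$,
$$
\frac{\mathrm d}{\mathrm dt}\|G\|=-\frac{\|G'^*G\|^2}{\|G\|}\le-C^{-1}\|\dot h\|\le-C^{-2}\|G\|.
$$
The flow therefore has length at most $C\|f\|$ and converges to a zero of $G$. ∎

Applying the lemma to samples of a fixed smooth curve, constant outside a bounded interval, shows that $V(c,c')\le C$.

### I.2 Energy estimates

**Lemma S2.** *Suppose that $x-c\in\ell^2(\mathbb Z_-)$ for some $c\in\mathcal C$, and $F(x)=\tilde\theta\zeta+f$ with $\zeta,f\in\ell^2$. Put $B=1+\|\zeta\|+\|f\|$. Then $x$ is a path and $\|v\|+\|g\|\le CB$. If $f=0$, then for all $n$,*
$$
U(x_n)\le U(c)+|\theta(1)|^2\frac{\|\zeta\|^2}{4\eta}+C\sqrt\epsilon\,B^2. \tag{S4}
$$
*The required smallness of $\epsilon$ does not depend on $B$.*

*Proof.* Set $u=v-\sqrt\epsilon\,SL_2\zeta$. By (S2),
$$
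\frac{u_{n+1}-u_n}\epsilon+\eta u_n+g_n=\theta(1)\zeta_n+f_n+r_n,\qquad r=-\epsilon L_1\partial g-\eta\sqrt\epsilon\,SL_2\zeta. \tag{S5}
$$
Let $\|\cdot\|_t$ be the norm restricted to $n\le t$. Causality and $|\partial g_n|\le C|v_n|$ give
$$
\|r\|_t\le C\sqrt\epsilon\,(B+\|u\|_t).
$$

Multiply (S5) by $\epsilon u_{n+1}$ and sum over $n<t$. For $\eta\epsilon\le1/2$, we have
$$
(u_{n+1}-u_n+\eta\epsilon u_n)\cdot u_{n+1}\ge\tfrac12\big(|u_{n+1}|^2-|u_n|^2\big)+\tfrac{\eta\epsilon}2\big(|u_n|^2+|u_{n+1}|^2\big),
$$
$$
\epsilon g_n\cdot v_{n+1}\ge U(x_{n+1})-U(x_n)-C\epsilon^2|v_{n+1}|^2 .
$$
Thus $\mathcal E_t=U(x_t)+|u_t|^2/4+\eta\|u\|_t^2$ satisfies
$$
\mathcal E_t\le U(c)+\big(|\theta(1)|\|\zeta\|+\|f\|\big)\|u\|_t+C\sqrt\epsilon\,\big(B^2+\|u\|_t^2+\|g\|_{t-1}^2\big). \tag{S6}
$$

Next multiply (S5) by $\epsilon g_n$ and sum by parts over $n<t$. This gives
$$
\|g\|_{t-1}^2\le|u_t||g_{t-1}|+\|u\|_t\|\partial g\|_t+C(B+\|u\|_t)\|g\|_{t-1}.
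$$
Since $|\nabla U|^2\le CU$, we have $|g_{t-1}|^2\le CU(x_t)+C\epsilon\|v\|_t^2$. Hence $\|g\|_{t-1}^2\le C(\mathcal E_t+B^2)$. Substitution in (S6) yields $\mathcal E_t\le CB^2$ for all $t$, and so $\|v\|+\|g\|\le CB$. Completing the square in $\|u\|_t$ in (S6) gives (S4).

Finally, $x$ is bounded, its increments tend to 0, and $g_n\to0$. It therefore converges to one point $c'$ of the finite set $\mathcal C$. Nondegeneracy and $g\in\ell^2$ give $x-c'\in\ell^2(\mathbb Z_+)$. ∎

### I.3 Regularity of nearly optimal paths

Write $\hat f(\Omega)=\epsilon\sum_nf_n\mathrm e^{-in\epsilon\Omega}$ for $|\Omega|\le\pi/\epsilon$, and $\omega=\epsilon\Omega$. Associate with a path its band-limited interpolant $X$. It satisfies $X(n\epsilon)=x_n$, and $X'$ has Fourier transform
$$
\hat w=\frac{i\omega}{1-z}\,\hat v\quad\text{on }|\Omega|\le\pi/\epsilon
$$
and zero elsewhere. Then $w_n=X'(n\epsilon)$ and $\|X^{(j+1)}\|_{L^2}\le(\pi/2)^{j+1}\|\partial^jv\|$.

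Conversely, for $j\ge1$, the samples of a function $\psi$ satisfy $\|\partial^j\psi\|\le\|\psi^{(j)}\|_{L^2}$, because differences are averages of derivatives. The chain rule and Sobolev embedding now give the following fact.

> (CR) If $v,\dots,\partial^jv$ are bounded in norm, then so are $\partial^ig$ and $\partial^i\{\nabla^2U(x)\}$ for $1\le i\le j+1$. For $1\le i\le j$, these sequences are also uniformly bounded pointwise.

Call a family of paths, one for each $\epsilon$, *smooth* if $\|\partial^jv\|+\|\partial^jg\|\le C_j$ for all $j\ge0$.

**Lemma S3.** *For $c,c'\in\mathcal C$, there is a smooth family of controlled paths from $c$ to $c'$ with costs at most $V(c,c')+\mathrm e^{-1/\epsilon}$.*

*Proof.* Take any controlled path $(x^0,\zeta^0)$ with this cost bound. With $\tau=\mathrm e^{-2/\epsilon}$, minimize
$$
\|\zeta\|^2+\tau\|x-x^0\|^2
$$
over controlled paths from $c$ to $c'$. After multiplication by $R(S)$, each coordinate of the constraint is a continuous relation among finitely many variables. The constraint set is thus weakly sequentially closed, and a minimizer exists. It satisfies $\|\zeta\|\le\|\zeta^0\|\le C$ and $\tau\|x-x^0\|\le C\sqrt\tau$.

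By (S3), the derivative of the constraint is onto. The Lagrange multiplier theorem gives $p\in\ell^2$ with $\zeta=\tilde\theta^*p$ and $F'(x)^*p=r$, where $r=-\tau(x-x^0)$. Explicitly,
$$
S^{-1}\partial v+\eta v+\tilde Qg=\tilde\theta\tilde\theta^*p,\qquad S^{-1}\partial^2p+\eta\partial^*p+\nabla^2U(x)\,\tilde Q^*p=r. \tag{S7}
$$
Here $\|\partial^jr\|\le C(2/\epsilon)^j\mathrm e^{-1/\epsilon}\le C_j$.

Let $\|f\|_{(j)}=\sum_{i\le j}\|\partial^if\|$. We show by induction that
$$
\|v\|_{(j)}+\|g\|_{(j)}+\|p\|_{(j+2)}\le C_j.
$$
The case $j=0$ follows from Lemma S2 and (S3). Assume the bound for $j$. By (S2), $\|\tilde\theta\tilde\theta^*p\|_{(j)}\le C\|p\|_{(j+2)}$, so the first equation in (S7) bounds $\|v\|_{(j+1)}$. Then (CR) and the discrete product rule bound $\|g\|_{(j+1)}$ and $\|\nabla^2U(x)\tilde Q^*p\|_{(j+1)}$. The second equation in (S7) bounds $\|p\|_{(j+3)}$. ∎

### I.4 Time reversal

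Let $P=z^{-1}(1-z)(1-bz)/\epsilon^2$. For a path, define
$$
\hat F^+=P\,\frac{\hat w}{i\Omega}+\tilde Q(z)\hat g,\qquad\hat F^-=\bar P\,\frac{\hat w}{i\Omega}+\tilde Q(\bar z)\hat g .
$$
Then $F(x)$ has transform $\hat F^+(\Omega)$. For the reversed path $(x_{-n})$, the corresponding transform is $\hat F^-(-\Omega)$.

On the band $\mathcal B=\{|\Omega|\le\epsilon^{-1/4}\}$, the functions $R$, $Q$ and $\sigma$ tend uniformly to 1. Put
$$
I^\pm=\frac1{2\pi}\int_{\mathcal B}\frac{|\hat F^\pm|^2}{4\eta|\tilde\theta(z)|^2}\,\mathrm d\Omega,\qquad G_j=\frac1{2\pi}\int_{\mathcal B}\Omega^{2j}\operatorname{Re}\big(\hat w\cdot\bar{\hat g}\big)\,\mathrm d\Omega .
$$

**Lemma S4.** *For a smooth family of paths from $c$ to $c'$, each $G_j$ is bounded, $G_0=U(c')-U(c)+O(\epsilon^\infty)$, and*
$$
V(c,c')\le I^++O(\epsilon^\infty),\qquad V(c',c)\le I^-+O(\epsilon^\infty), \tag{S8}
$$
$$
I^+-I^-=U(c')-U(c)+\sum_{j=0}^{2q+1}e_j(\epsilon/2)^{2j}G_j+o(\delta_\epsilon). \tag{S9}
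$$
*For the family in Lemma S3, $I^+=V(c,c')+O(\epsilon^\infty)$. Consequently,*
$$
\big|V(c,c')-V(c',c)-U(c')+U(c)\big|\le C\delta_\epsilon. \tag{S10}
$$

*Proof.* Smoothness bounds each $G_j$. It also shows that $\hat w$, $\hat g$ and $\hat F^\pm$ have $L^2$ norm $O(\epsilon^\infty)$ outside $\mathcal B$.

The control with transform $1_{\mathcal B}\,\tilde\theta(z)^*\hat F^+/|\tilde\theta(z)|^2$ has cost $I^+$ and leaves a residual $O(\epsilon^\infty)$. Lemma S1 gives the first bound in (S8), and reversal gives the second. Any control satisfying (S1) costs at least $I^+$, which proves the assertion about Lemma S3.

The functions $X'$ and $\nabla U(X)$, and all their derivatives, are bounded in $L^2$. Thus $\psi=(U\circ X)'$ and all its derivatives are bounded in $L^1$. The Euler–Maclaurin bound
$$
\Big|\epsilon\sum_n\psi(n\epsilon)-\int\psi\Big|\le C_j\epsilon^j\|\psi^{(j)}\|_{L^1}
$$
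and Parseval's identity give $G_0=U(c')-U(c)+O(\epsilon^\infty)$.

Expanding the squares gives
$$
|\hat F^+|^2-|\hat F^-|^2=\frac4\Omega\operatorname{Im}\{P\tilde Q(\bar z)\}\operatorname{Re}\big(\hat w\cdot\bar{\hat g}\big).
$$
By (6), $\operatorname{Im}\{P\tilde Q(\bar z)\}=\eta K\sin\omega/(\epsilon|R|^2)$ and $|\tilde\theta|^2=\sigma/|R|^2$. Therefore
$$
I^+-I^-=\frac1{2\pi}\int_{\mathcal B}\frac{K\sin\omega}{\sigma\omega}\operatorname{Re}\big(\hat w\cdot\bar{\hat g}\big)\,\mathrm d\Omega .
$$
On $\mathcal B$, we have $s=(\epsilon\Omega/2)^2\{1+o(1)\}$. Lemma 1, proved independently in Section II.1, bounds $\sum_{j>2q+1}|e_j|s^j$ by $C\delta_\epsilon\epsilon^2\Omega^{4q+4}$. Hence, uniformly on $\mathcal B$,
$$
\frac{K\sin\omega}{\sigma\omega}=1+\frac{\sin\omega}{\sigma\omega}\sum_{j\ge0}e_js^j=1+\sum_{j=0}^{2q+1}e_j\Big(\frac{\epsilon\Omega}2\Big)^{2j}+o(\delta_\epsilon)(1+|\Omega|)^{4q+4}.
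$$
This proves (S9), since $O(\epsilon^\infty)=o(\delta_\epsilon)$ by Lemma 1.

For the family in Lemma S3, (S8) and (S9) give
$$
V(c,c')-V(c',c)\ge U(c')-U(c)-C\delta_\epsilon.
$$
Exchanging $c$ and $c'$ proves (S10). ∎

### I.5 Stationary probabilities

In this subsection $\epsilon$ is fixed, and implicit constants may depend on it. The *state* is
$$
Y_n=(x_n,\dots,x_{n-q},\zeta_{n-1},\dots,\zeta_{n-q}).
$$
The next state is a continuous function of $(Y_n,\zeta_n)$, and this function does not depend on $T$. We identify $c\in\mathcal C$ with the rest state $(c,\dots,c,0,\dots,0)$. The cost of a finite trajectory is $\epsilon\sum|\zeta_n|^2/(4\eta)$, summed over its steps.

Three facts follow from Lemmas S1 and S2.

**(a)** From any state, any square-summable control leads in the limit to a rest state. To see this, extend the trajectory into the past by a rest state. The residual in (S1) is square-summable, so Lemma S2 applies.

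**(b)** A finite trajectory that starts within $r$ of $c$ and ends within $r$ of $c'$ is within $O(r)$, in positions and control, of a controlled path from $c$ to $c'$. Indeed, extending it by rest states at both ends leaves a residual $O(r)$, which Lemma S1 corrects.

**(c)** For every $r>0$, some finite trajectory starts exactly at $c$, ends within $r$ of $c'$, and costs at most $V(c,c')+r$. For this, replace the distant past of a nearly optimal controlled path by the rest state, and apply the causal part of Lemma S1.

**Lemma S5.** *Stationary solutions exist. Every sequence $T\to0$ has a subsequence along which $Y_0$ satisfies a large deviation principle with speed $1/T$ and a good rate function $W$. Any such $W$ has the following properties.*

*(i) If $W(Y)<\infty$ and $r>0$, there is a controlled path from some $c\in\mathcal C$ whose state passes within $r$ of $Y$, with $W(c)+\mathrm{cost}\le W(Y)+r$.*

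*(ii) $\min_{\mathcal C}W=0$ and $W(c')\le W(c)+V(c,c')$.*

*(iii) For every partition of $\mathcal C$ into nonempty sets $\mathcal A$ and $\mathcal A'$,*
$$
\min_{c\in\mathcal A,\,c'\in\mathcal A'}\{W(c)+V(c,c')\}=\min_{c\in\mathcal A,\,c'\in\mathcal A'}\{W(c')+V(c',c)\}.
$$

*Proof.* Applied to $x^{\mathsf T}\Gamma x/2$, fact (a) shows that the linear part of the recursion has spectral radius less than 1. The remaining force $\nabla U_0$ is bounded. Stationary solutions therefore exist by the Krylov–Bogolyubov argument. Each is the sum of a sequence bounded uniformly in $T$ and $\sqrt T$ times a fixed stationary Gaussian sequence.

The laws of $Y_0$ are thus exponentially tight. An exponentially tight sequence has a subsequence satisfying a large deviation principle with a good rate function (Dembo and Zeitouni, 1998; Puhalskii, 2020). Along it, independence shows that $(Y_0,\zeta_0,\dots,\zeta_{n-1})$ has rate $W(Y_0)+\mathrm{cost}$. Stationarity and the contraction principle give, for every $n$,
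$$
W(Y)=\min\{W(Y')+\mathrm{cost}:\ \text{$n$-step trajectories from any $Y'$ to $Y$}\}. \tag{S11}
$$

We need one further fact.

**(d)** Given $B$ and $r$, there is $n$ such that every $n$-step trajectory with $W(Y_0)+\mathrm{cost}\le B$ enters the open $r$-ball of a rest state. Otherwise, compactness and a diagonal argument produce an infinite trajectory contradicting (a).

For (i), use (S11) and (d) to reach $Y$ from a state $Y'$ arbitrarily near a rest state, with $W(Y')+\mathrm{cost}\le W(Y)$. Continue with zero control until the trajectory is again near a rest state. Then apply (b) and lower semicontinuity of $W$.

Taking $W(Y)=0$ in (i) gives $\min_{\mathcal C}W=0$. The inequality in (ii) follows from (c), (S11) and lower semicontinuity.

For (iii), take disjoint $r$-balls about the rest states. Label time $n$ by $\mathcal A$ if the most recently visited ball belongs to $\mathcal A$, and by $\mathcal A'$ otherwise. The labels are stationary, so the two possible changes of label have the same probability $p_T$.

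For $c\in\mathcal A$ and $c'\in\mathcal A'$, the probability that $Y_0$ is in the ball about $c$ and $Y_n$ is in the ball about $c'$ is at most $np_T$. By (c),
$$
\limsup(-T\log p_T)\le W(c)+V(c,c')+r.
$$
A change from $\mathcal A'$ to $\mathcal A$ requires either $n$ preceding steps outside all balls, or a passage from a ball of $\mathcal A'$ to a ball of $\mathcal A$ in at most $n+1$ steps. By (d), (b) and lower semicontinuity,
$$
\liminf(-T\log p_T)\ge\min\Big[B,\ \min_{c,c'}\{W(c')+V(c',c)\}-o(1)\Big],
$$
where $o(1)$ refers to $r\to0$. Take $B$ large and let $r\to0$. This gives one inequality in (iii), and symmetry gives the other. ∎

## II Technical details

### II.1 Proof of Lemma 1

The coefficients of $K$ and $\sigma$ are $O(1/\epsilon)$, and $e_0=1-\sigma(0)\to0$. Hence $\delta_\epsilon\to0$.

Write $\sigma(s)=\sum_{i=0}^q\sigma_is^i$. For $j>q$,
$$
e_j=-\sum_{i=0}^q\sigma_im_{j-i},\qquad\text{so}\qquad|e_j|\le\sum_i|\sigma_i|.
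$$
The map from $(\sigma_q,\dots,\sigma_0)$ to $-(e_{q+1},\dots,e_{2q+1})$ has matrix $(m_{1+l+i})_{l,i=0}^q$. This is the Gram matrix of the linearly independent functions $(1-y^2)^{i+1/2}$ on $[0,1]$, and is invertible. Thus $\max_{q<j\le2q+1}|e_j|$ is at least a positive multiple, depending only on $q$, of $\sum_i|\sigma_i|$. Since $\sigma_0\to1$, the lemma follows. ∎

### II.2 Proof of Proposition 1

Take any $W$ from Lemma S5, and put $D=W-U$ on $\mathcal C$. Split $\mathcal C$ between two consecutive distinct values of $D$, with the smaller values in $\mathcal A$. Let $(c,c')$ attain the right side of Lemma S5(iii). Then
$$
W(c')+V(c',c)\le W(c)+V(c,c'),
$$
so $D(c')-D(c)\le C\delta_\epsilon$ by (S10). Every gap between consecutive values of $D$ is therefore at most $C\delta_\epsilon$. Since $\min_{\mathcal C}W=\min_{\mathcal C}U=0$,
$$
|W(c)-U(c)|\le C\delta_\epsilon\qquad(c\in\mathcal C). \tag{S12}
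$$

Now let $c$ be a local minimum. We claim that $W(Y)\ge W(c)$ whenever the current position in $Y$ is within $2r_0$ of $c$. If not, Lemma S5(i) gives a controlled path from some $c'$ that passes within $3r_0$ of $c$, with
$$
W(c')+\mathrm{cost}<W(c).
$$
Necessarily $c'\ne c$. By Lemma S2, the increments of this path are at most $\sqrt\epsilon\|v\|\le C\sqrt\epsilon$. It therefore visits the shell $3r_0\le|x-c|\le4r_0$, on which $U-U(c)$ has a positive minimum. But (S4) and (S12) give $U(x_n)\le U(c)+o(1)$ along the whole path as $\epsilon\to0$, uniformly in the choice of $W$. This is a contradiction for small $\epsilon$.

The large deviation bounds now give, along the chosen subsequence,
$$
-T\log\mathrm P(|x_0-c|<r)\to W(c)\qquad(0<r\le2r_0). \tag{S13}
$$
Since $-T\log\pi_T(B_c)\to U(c)$, and the original sequence of temperatures was arbitrary, (S12) proves the proposition. ∎

### II.3 Proof of Proposition 2

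**Reduction to barrier costs.** Apply fact (a) to the quadratic approximations of $U$ at $c_\pm$. It shows that these rest states are linearly stable, so their basins under zero control are open. By (a), every state outside both basins converges to $c_0$.

The boundary of either basin is nonempty, closed, forward invariant and disjoint from both basins. It therefore contains $c_0$. By (b), $V(c_0,c_\pm)=0$.

Suppose a finite trajectory leads from $c_-$ into the basin of $c_+$. Multiply its control by a number in $[0,1]$. By connectedness, some multiple ends in neither basin, and then converges to $c_0$ at no further cost. With (c), this gives $V(c_-,c_0)\le V(c_-,c_+)$. The same holds with the signs exchanged.

Lemma S5(iii) with $\mathcal A=\{c_-\}$, followed by Lemma S5(ii), gives
$$
W(c_-)+V(c_-,c_0)=\min\{W(c_0),\,W(c_+)+V(c_+,c_-)\}=W(c_0).
$$
Likewise, $W(c_+)+V(c_+,c_0)=W(c_0)$. By (S13), the limit in (9) exists and equals $V(c_-,c_0)-V(c_+,c_0)$. By symmetry, it remains to prove
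$$
V(c_-,c_0)=U(c_0)-U(c_-)+\sum_{j=0}^{2q+1}e_j(\epsilon/2)^{2j}\,\eta_0\|X_-^{(j+1)}\|_{L^2}^2+o(\delta_\epsilon). \tag{S14}
$$

**Two comparison paths.** First take the family of Lemma S3 from $c_-$ to $c_0$. It has $I^+=V(c_-,c_0)+O(\epsilon^\infty)$. Since $I^-\ge0$, the right side of (S9) is a lower bound for $V(c_-,c_0)$, up to $o(\delta_\epsilon)$. Also, $I^-=O(\delta_\epsilon)$ by (S9), (S10) and $V(c_0,c_-)=0$.

Next take the reversal of the family of Lemma S3 from $c_0$ to $c_-$. It has $I^-=O(\epsilon^\infty)$. By (S8), the right side of (S9) for this family is an upper bound for $V(c_-,c_0)$, up to $o(\delta_\epsilon)$.

It is thus enough to show that $G_j\to\eta_0\|X_-^{(j+1)}\|_{L^2}^2$ for every smooth family from $c_-$ to $c_0$ with $I^-\to0$.

**Identification of the limit.** On $\mathcal B$,
$$
\hat F^-=(i\Omega-\eta_0)\hat w+\hat g+o(1)(1+|\Omega|)\big(|\hat w|+|\hat g|\big).
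$$
Hence $\hat g=(\eta_0-i\Omega)\hat w+o(1)$ in $L^2$, and
$$
G_j=\eta_0\|X^{(j+1)}\|_{L^2}^2+o(1).
$$
The case $j=0$ gives $\eta_0\|X'\|_{L^2}^2\to U(c_0)-U(c_-)$.

Shift time so that $X(0)\to(c_-+c_0)/2$. Along subsequences, $X$ converges locally uniformly, with all derivatives, to a solution $X_\infty$ of
$$
\ddot X-\eta_0\dot X+U'(X)=0.
$$
Its derivatives are square integrable, so $U'(X_\infty(t))\to0$ as $t\to\pm\infty$. Thus $X_\infty(-t)$ is a nonconstant damped trajectory joining two critical points. Its energy decreases strictly, so it starts from $c_0$ and stays on one side of $c_0$. By the choice of $X(0)$, it is a time shift of $X_-$.

Since $\eta_0\|X_-'\|_{L^2}^2=U(c_0)-U(c_-)$, the norms of $X'$ converge to the norm of the weak limit $X_\infty'$. The convergence is therefore strong in $L^2$. Interpolation with the uniform Sobolev bounds gives $L^2$ convergence of every higher derivative. This proves (S14). ∎

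### II.4 Proof of Proposition 3

We show that the vectors $(M_0(U),\dots,M_{2q+1}(U))$ span $\mathbb R^{2q+2}$ as $U$ ranges over double wells. Suppose that $\sum_jp_jM_j(U)=0$ for all double wells, and fix one of them.

The descent $X_-$ has nonzero velocity near $t=-\infty$. After any given time, it stays a positive distance from $c_0$. We can thus choose a compact time interval $J$ on which $\dot X_-\ne0$ and $U'(X_-)\ne0$, such that $X_-(J)$ is visited at no other time.

Let $\psi$ be smooth and supported inside $J$, and put $X_\tau=X_-+\tau\psi$. For small $\tau$, define
$$
U_\tau'(X_\tau(t))=-\ddot X_\tau(t)-\eta_0\dot X_\tau(t)\qquad(t\in J),
$$
and $U'_\tau=U'$ outside $X_-(J)$. Then $U_\tau$ is a double well with the same critical points, and its descents are $X_\tau$ and $X_+$.

The coefficient of $\tau^2$ in the identity $\sum_jp_jM_j(U_\tau)=0$ gives
$$
\sum_jp_j\|\psi^{(j+1)}\|_{L^2}^2=0.
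$$
Compressing the support of $\psi$ multiplies these norms by distinct powers of the scale. Hence all $p_j$ vanish.

Choose $2q+2$ double wells whose vectors form a basis. By equivalence of norms, the sum in (9) has absolute value at least a fixed positive multiple of $\delta_\epsilon$ for one of them. The left side of (9) differs from $U(c_+)-U(c_-)$ by at most $2\operatorname{Err}_\epsilon(U)$. Proposition 2 and Lemma 1 complete the proof. ∎

### II.5 Proof of Proposition 4

The $i$th factor of $\theta$ has squared modulus $1-(1-y_i^2)s$. Thus $K$ in (10) is a polynomial of degree at most $q$, with $K(0)=1$.

Let $P_0=z^{-1}(1-z)(1-bz)$. Then $\operatorname{Im}P_0=\eta\epsilon\sin\omega$ and $P_0(1-\bar z)=4s(\bar z-b)$. By (11),
$$
\operatorname{Im}\{P_0Q(\bar z)\}=\eta\epsilon\Big\{\sin\omega+4s\sum_{j=1}^q(\mu_{j-1}-b\mu_j)\sin j\omega\Big\}=\eta\epsilon K(s)\sin\omega,
$$
which verifies (6). The family is admissible, since $R=1$, $\theta$ is fixed with $\theta(1)=1$, and $Q=1+O(\epsilon)$.

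The coefficient of $s^j$ in $K/\sigma$ is $\sum_i\lambda_i(1-y_i^2)^j$. By the quadrature rule, this equals $m_j$ for $j\le2q$. Hence $e_0=\dots=e_{2q}=0$, while $e_{2q+1}$ does not depend on $\epsilon$. Proposition 1 gives the result. ∎

### II.6 Proof of Proposition 5

**Part (i).** By diagonalization, it suffices to take $U(x)=\gamma x^2/2$. Stability means that
$$
\chi(z)=(1-z)(1-bz)+\gamma\epsilon^2zQ(z)
$$
has no zero in the closed unit disc. Write
$$
\frac{\epsilon^2zQ(z)}{\chi(z)}=\sum_{n\ge1}\rho_nz^n.
$$
The coefficients decay geometrically, and setting $z=1$ gives $\sum_n\rho_n=1/\gamma$. Taking imaginary parts and using (6) gives
$$
\sum_{n\ge1}\rho_n\sin n\omega=\frac{\eta\epsilon^3K(s)\sin\omega}{|\chi(z)|^2}.
$$
The centered Gaussian sequence $\bar x$ therefore has spectral density
$$
\frac{2\eta\epsilon^3T(1-s)K(s)}{|\chi(z)|^2}=T\cot(\omega/2)\sum_{n\ge1}\rho_n\sin n\omega .
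$$
For each $n\ge1$, the mean of $\cot(\omega/2)\sin n\omega$ over $(-\pi,\pi)$ is 1. Hence $\operatorname{Var}(\bar x_n)=T/\gamma$.

For (12), the root conditions for the quadratic $\chi$ are $0<\gamma\epsilon^2<30$ and $\gamma\epsilon^2(1-\eta\epsilon/15)<2(1+b)$. They imply the stability statement in Section 6.

**Part (ii).** Since $H(1)=1$,
$$
\bar x_0-x_0=\sum_{j\ge0}h_j(x_{-j}-x_{-j-1})
$$
for geometrically decaying coefficients $h_j$ that do not depend on $\epsilon$. Let $B=2+\max_{\mathcal C}U$, and work along a subsequence from Lemma S5. By Lemmas S5(i) and S2, every state with $W\le B$ has last increment at most $C\sqrt\epsilon$.

For small $\epsilon$, any fixed partial sum above therefore exceeds $r_0/4$ in norm with probability at most $\exp[-\{B+o(1)\}/T]$. The same bound holds for a sufficiently distant tail, because $x$ is a bounded sequence plus $\sqrt T$ times a fixed Gaussian sequence. Thus
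$$
\mathrm P(|\bar x_0-x_0|>r_0/2)\le\exp[-\{B+o(1)\}/T].
$$
Since $W(c)<B$, applying (S13) with radii $r_0/2$ and $2r_0$ gives $-T\log\mathrm P(\bar x_0\in B_c)\to W(c)$. ∎

### II.7 Proof of Proposition 6

**HAMS.** In (3), $R=1$, $\epsilon^2=\alpha+\beta=a_1(2-a_3)+a_2^2$ and $\eta\epsilon=1-b$. Put
$$
\Delta=\det(2I-A),\qquad\varrho=a_1(2-a_1)(1-a_3)+a_2^2(1-a_1),\qquad t=a_2\phi-\frac{a_2^2}{2-a_1}.
$$
Then
$$
1-b=\frac\Delta{2-a_1}-t,\qquad\beta=\frac\varrho{2-a_1}-t. \tag{S15}
$$
The noise in braces in (3) has lag-one covariance $\varrho$. Its spectral density at zero is the variance of $(2-a_3)\xi^{(1)}+a_2\xi^{(2)}$. This equals $\Delta\epsilon^2$, because $(2I-A)(2-a_3,a_2)^{\mathsf T}=(\Delta,0)^{\mathsf T}$. Therefore
$$
\sigma(s)=\frac{\Delta\epsilon^2-4\varrho s}{2\eta\epsilon^3},\qquad K(s)=1-\frac{4\beta s}{\eta\epsilon^3}.
$$

As $h\to0$, we have $\epsilon\sim h$, $\eta\to\eta_0$ and $a_1\sim(1+2k)h^2/2$. The quantities $t$, $\beta$, $\operatorname{Var}(\xi^{(1)})$ and $\operatorname{Var}(a_2\xi^{(2)})$ are all $O(h^2)$. In particular $\sigma(0)\to1$, and the family is admissible.

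Now $e_0=1-\sigma(0)$ and $e_1=K'(0)-\sigma'(0)-\tfrac23\sigma(0)$. By (S15), $\Delta-\varrho=(2-a_1)(1-b-\beta)$, so
$$
\frac{4e_0}{\epsilon^2}+e_1=\frac{2a_1(1-b-\beta)}{\eta\epsilon^3}-\frac23\sigma(0)\ \longrightarrow\ \frac13+2k.
$$
Hence $\liminf\delta_\epsilon/\epsilon^2\ge1/12$, and Proposition 3 shows that the order is at most two.

For the default $\phi$, we have $t=0$ and $\sigma=(1-a_1/2)K$. Then $e_0=a_1/2$, $e_1=-2/3+O(\epsilon)$ and $e_2,e_3=O(1/\epsilon)$. Substitution in (9) gives the first row of the table.

**The remaining schemes.** Eliminating the momentum from BP, BAOAB or GJF gives $R=Q=K=1$ and $\epsilon^2=(1+b)h^2/2$. Here $b=\mathrm e^{-\eta_0h}$ for BP and BAOAB, and $b=(2-\eta_0h)/(2+\eta_0h)$ for GJF.

For BP, the noise terms are independent with variance $Th^2(1-b^2)$. Thus $\sigma=1$, $e_0=0$ and $e_1=-2/3$.

For BAOAB and GJF, the noise is $\tfrac h2\sqrt{T(1-b^2)}\,(Z_n+Z_{n-1})$. Thus $\sigma=1-s$, $e_0=0$ and $e_1=1/3$.

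For (12), $e_0=e_1=e_2=0$ and
$$
e_3=\frac56\Big(\frac45\Big)^3-\frac{16}{35}=-\frac{16}{525}.
$$
Substitution in (9) gives the other three rows. ∎
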